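# The Minimax Error Exponent for Counting Spikes in Gaussian Wigner Matrices: An Equal-Area Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

We observe an unknown positive semidefinite $n\times n$ matrix of bounded norm, perturbed by the Gaussian Orthogonal Ensemble. We test whether it has at most $k_0$ spikes, or at least $k_1$ spikes of size at least $\lambda$. Whenever $k_1-k_0=o(n)$ and $k_0/n\to\alpha\in[0,1]$, we show that the minimax risk is
$$\exp\{-n(k_1-k_0)(A(\alpha,\lambda)+o(1))\}.$$
The constant $A(\alpha,\lambda)$ comes from Maxwell's equal-area construction for the curve $w+(1-\alpha)/w+\alpha/(w-\lambda)$. It is positive exactly when $\lambda>(\alpha^{1/3}+(1-\alpha)^{1/3})^{3/2}$. In that range it is attained by a partial trace test with a screening step and an estimated threshold, and we find the optimal trade-off between the two error exponents. We also give an estimator of the rank with the optimal exponent. Finally, for delocalized signals, $k_1\le n^{1/3-\varepsilon}$ and a known smooth noise density with Fisher information $\mathcal I$, the exponent is $A(0,\lambda\sqrt{\mathcal I})$.

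**Keywords:** Spiked Wigner matrices, Error exponents, Partial trace test, Dyson Brownian motion, Minimax testing

## 1. Introduction

Deciding how many spikes a noisy matrix contains is a basic step of spectral inference. For a bounded number of spikes below the spectral threshold, optimal tests have errors of constant order, and these are well understood (Onatski et al., 2014; El Alaoui et al., 2020; Jung et al., 2020). Sankaranarayanan et al. (2025) formulated the minimax problem of testing $k_0$ against $k_1$ spikes in a Wigner matrix, with ranks that may diverge. Above the threshold they gave conditions for three tests to be consistent, based on the trace, a partial trace and a single eigenvalue, and they ranked these tests by simulation. This leaves open how small the risk can be once it tends to zero, and which test makes it that small.

We answer both questions on the exponential scale, for every $k_0$ and every difference $k_1-k_0=o(n)$. The answer depends on the number of nuisance spikes, through $k_0/n$. It also explains the simulations of Sankaranarayanan et al. (2025). A suitable partial trace gains a fixed amount of exponent from each additional spike, and the eigenvalue of index $k_0+1$ does not.

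The closest statistical work is Bianchi et al. (2011), who found the error exponents for detecting one source against none in a covariance model. For bounded ranks and simple hypotheses, the Wigner analogue can be extracted from the large deviation results of Maïda (2007) and Guionnet and Husson (2022). Husson and Ko (2022) treat rank $k=o(n)$ with an error $o(nk)$ in the exponent. That error is too large when $k_1-k_0\ll k_0$, and extensive ranks are not covered. McKenna (2021) and Boursier and Guionnet (2024) allow a deformation of full rank, and obtain the large deviations of one extreme eigenvalue. The areas below have the same form as their rate functions.

A tail estimate bounds the error of one test. Our main task is the converse, which must hold for all tests, including those that exploit the remaining $n-o(n)$ eigenvalues. We prove it by coupling the two hypotheses along Dyson Brownian motion, without evaluating the likelihood ratio.

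Section 1.2 states the main theorem. Sections 2 and 3 contain the lower and upper bounds, Section 4 the ideas of the proofs, and Section 5 explicit cases. Estimation of the rank and all proofs are in the appendices.

### 1.1. Notation and terminology

A GOE matrix $W$ is symmetric, with independent centered Gaussian entries on and above the diagonal and $\operatorname{Var}W_{ab}=(1+\mathbb 1_{a=b})/n$. Eigenvalues are listed in decreasing order, and $\mu_M$ is the empirical spectral measure of $M$. We write $P_k$ for a projection of rank $k$ and $\mathcal W_2$ for the quadratic Wasserstein distance. The semicircle law of variance $t$ is $\sigma_t$, and $\boxplus$ is free additive convolution. We put $G_\mu(w)=\int(w-s)^{-1}d\mu(s)$. "With high probability" means with probability tending to one. Tests may be randomized.

### 1.2. Setup and mathematical formalization

Fix $0<\lambda\le\beta<\infty$. We observe $X=S+W$, where $W$ is GOE and $0\preceq S\preceq\beta I$. The eigenvalues of $S$ and $X$ are $s_i$ and $\eta_i$. We test
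$$H_0:\ s_{k_0+1}=0\qquad\text{vs.}\qquad H_1:\ s_{k_1}\ge\lambda. \tag{1}$$
The eigenvectors and the other eigenvalues of $S$ are unknown. Throughout, $0\le k_0<k_1\le n$ and
$$j:=k_1-k_0=o(n),\qquad k_0/n\to\alpha\in[0,1],\qquad J:=\{k_0+1,\dots,k_1\}. \tag{2}$$
Let $\mathrm{err}_0(\mathcal T)$ and $\mathrm{err}_1(\mathcal T)$ be the worst-case error probabilities of a test $\mathcal T$ under $H_0$ and $H_1$. The minimax risk is $R_n=\inf_{\mathcal T}(\mathrm{err}_0+\mathrm{err}_1)$.

For a compactly supported probability measure $\mu$ with no mass in $(0,\lambda)$, put
$$h_\mu(w)=w+G_\mu(w),\qquad Z_\mu=\{z\in(0,\lambda):h_\mu'(z)>0\}.$$
Since $h_\mu'$ is concave on $(0,\lambda)$, the set $Z_\mu$ is an interval, possibly empty. For $z\in Z_\mu$ define
$$E_0(\mu,z)=\frac12\sup_{0<y\le z}\int_y^z\big(h_\mu(z)-h_\mu(w)\big)dw,\qquad E_1(\mu,z)=\frac12\sup_{z\le y<\lambda}\int_z^y\big(h_\mu(w)-h_\mu(z)\big)dw .$$
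These are half the areas of the two lobes that the horizontal line at height $h_\mu(z)$ cuts from the graph. As $z$ crosses $Z_\mu$, the function $E_0$ increases strictly from $0$ and $E_1$ decreases strictly to $0$ (Lemma 7). They agree at one point $z_\mu$, and we call the common value $A(\mu)$. If $Z_\mu$ is empty, we set $A(\mu)=0$. Finally, let
$$\mu_\alpha=(1-\alpha)\delta_0+\alpha\delta_\lambda,\qquad A(\alpha,\lambda)=A(\mu_\alpha),\qquad \lambda_c(\alpha)=\big(\alpha^{1/3}+(1-\alpha)^{1/3}\big)^{3/2}.$$

**Theorem 1** *Under (2),*
$$\lim_{n\to\infty}-\frac{\log R_n}{n(k_1-k_0)}=A(\alpha,\lambda).$$
*The limit is positive if and only if $\lambda>\lambda_c(\alpha)$.*

## 2. Lower Bounds: Exponents that No Test Can Exceed

The converse holds at every configuration of nuisance spikes, even if their strengths are revealed.

**Theorem 2** *Assume (2). Let $S^0$ be diagonal of rank $k_0$, with entries in $\{0\}\cup[\lambda,\beta]$ and $\mu_{S^0}\to\mu$. Obtain $S^1$ by changing $j$ of the zeros to $\lambda$. Let $\bar e_0,\bar e_1$ be the error probabilities of a test when $S=US^0U^\top$ and $S=US^1U^\top$ respectively, with $U$ Haar distributed. Fix $\varepsilon>0$.*

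*(a) If $z\in Z_\mu$, then for all large $n$ every test satisfies*
$$\bar e_0\ge e^{-nj(E_0(\mu,z)+\varepsilon)}\qquad\text{or}\qquad \bar e_1\ge e^{-nj(E_1(\mu,z)+\varepsilon)}.$$

*(b) Whether or not $Z_\mu$ is empty, for all large $n$ every test satisfies $\bar e_0+\bar e_1\ge e^{-nj(A(\mu)+\varepsilon)}$.*

## 3. Upper Bounds: Procedures that Attain the Exponent

### 3.1. The partial trace test

Let $\mathcal M$ be the set of probability measures on $\{0\}\cup[\lambda,\beta]$, and let $\mathcal M_\alpha$ consist of those with mass $1-\alpha$ at $0$. Let $\hat\mu$ be a measurable minimizer of $\mathcal W_2(\mu_X,\mu\boxplus\sigma_1)$ over $\mu\in\mathcal M$. For $r=0,1$, let $d_r$ be the infimum of $\mathcal W_2(\mu_X,\mu_S\boxplus\sigma_1)$ over $S$ satisfying $H_r$. Choose $\varepsilon_n\to0$ with
$$\varepsilon_n\ge(j/n)^{1/4},\qquad \varepsilon_n\ge2\sup_S\operatorname{median}\mathcal W_2(\mu_{S+W},\mu_S\boxplus\sigma_1).$$
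The supremum tends to zero by the theorem of Pastur (1972) and compactness. Given $\hat z\in(0,\lambda)$, the test $\mathcal T_{\hat z}$ has three steps.

1. If $d_0>\varepsilon_n$, reject $H_0$.
2. Otherwise, if $d_1>\varepsilon_n$, accept $H_0$.
3. Otherwise, reject if and only if $\ \bar\eta_J:=j^{-1}\sum_{i\in J}\eta_i\ \ge\ h_{\hat\mu}(\hat z)$.

**Theorem 3** *Assume (2).*

*(a) If $\lambda>\lambda_c(\alpha)$ and $z\in Z_{\mu_\alpha}$, then*
$$\mathrm{err}_r(\mathcal T_z)\le e^{-nj(E_r(\mu_\alpha,z)-o(1))},\qquad r=0,1.$$
*When $\alpha=0$, the same holds for the test that rejects if $\bar\eta_J\ge z+1/z$.*

*(b) Take $\hat z=z_{\hat\mu}$, or $\hat z=\lambda/2$ if $Z_{\hat\mu}$ is empty. Consider signals that satisfy either hypothesis, with $\mu_S\to\mu\in\mathcal M_\alpha$ and $Z_\mu\neq\emptyset$. Then the error probability is at most $e^{-nj(A(\mu)-o(1))}$.*

By Theorem 2, no test improves both exponents in (a). Part (b) shows that a single test adapts to the strengths of the nuisance spikes.

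**Remark** Suppose that $\beta>\lambda>\lambda_c(\alpha)$ and $j\to\infty$. A test that rejects when $\eta_{k_0+1}$ exceeds a deterministic threshold has risk at least $e^{-Cn}$. A test based on $\operatorname{Tr}X$ has risk at least $e^{-Cj^2}$. Both therefore have exponent zero on the scale $nj$. The proof is in Appendix E.

### 3.2. General Wigner noise

Now let $W_{ab}=\sqrt{(1+\mathbb 1_{a=b})/n}\;w_{ab}$, where the $w_{ab}$, $a\le b$, are i.i.d. with a known positive density $\rho$. Assume that, as $\theta\to0$,
$$\frac{\rho(y-\theta)}{\rho(y)}=1+\theta\psi(y)+r_\theta(y),\qquad \psi\in L^3(\rho),\qquad \|r_\theta\|_{L^3(\rho)}=O(\theta^2). \tag{3}$$
This covers the logistic and Student laws. The Fisher information is $\mathcal I=\int\psi^2\rho$. Let $\mathcal D_n$ be the set of matrices with $|S_{ab}|\le n^{-5/6}/\log n$ for $a\ne b$ and $|S_{aa}|\le n^{-1/2}/\log n$. Let $R_n^\rho$ be the minimax risk for (1) when both hypotheses are restricted to $\mathcal D_n$.

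**Theorem 4** *If (3) holds and $k_1\le n^{1/3-\varepsilon}$ for some $\varepsilon>0$, then $-(nj)^{-1}\log R_n^\rho\to A(0,\lambda\sqrt{\mathcal I})$.*

A density of variance one has $\mathcal I\ge1$. So among such densities satisfying (3), the Gaussian is least favorable for this problem on the exponential scale.

## 4. Ideas of Proofs of Main Results

### 4.1. The upper bound

Write $X(t)=S+W(t)$, where $W(\cdot)$ is a symmetric matrix Brownian motion and $W(1)$ is GOE. Its eigenvalues follow Dyson Brownian motion,
$$d\eta_i=\sqrt{2/n}\,dB_i+D_i(\eta)\,dt,\qquad D_i(\eta)=\frac1n\sum_{l\ne i}\frac1{\eta_i-\eta_l}. \tag{4}$$

We say that $S=S_n$ is *gapped* if its norm is bounded, it has no eigenvalue in $(0,\lambda)$, and $\mu_S\to\mu$. Positivity is not required. Let $k$ be the number of eigenvalues of $S$ that are at least $\lambda$. Put
$$G=G_\mu,\qquad h_t(w)=w+tG(w),\qquad Z_t=\{z\in(0,\lambda):h_t'(z)>0\}.$$
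The intervals $Z_t$ shrink as $t$ grows. While $Z_t\ne\emptyset$, write $h_t(Z_t)=(e_-(t),e_+(t))$ and call this interval the *gap*.

For $t>0$ and $x=h_t(z)$ with $z\in Z_t$, define $y=y(t,x)\in[0,z)$ by $\{w\in(0,z):h_t(w)<x\}=(y,z)$. Set
$$I(t,x)=\frac1{2t}\int_y^z(x-h_t(w))\,dw,\qquad p(t,x)=\frac{z-y}{2t}.$$
For $x\le e_-(t)$, set $I(t,x)=0$. The reflection $S\mapsto\lambda-S$, $x\mapsto\lambda-x$ preserves the setting and exchanges the two sides of the gap. Let $\check I$ be the function corresponding to $I$ under this reflection. Then $I(1,h_1(z))=E_0(\mu,z)$ and $\check I(1,h_1(z))=E_1(\mu,z)$.

**Proposition 5** *Let $S$ be gapped, $0<T\le1$, $z\in Z_T$ and $x=h_T(z)$. If $1\le j\le n-k$ and $j=o(n)$, then*
$$\mathbb P\Big(\frac1j\sum_{i=k+1}^{k+j}\eta_i(T)\ge x\Big)\le e^{-nj(I(T,x)-o(1))}.$$
*By reflection, the lower tail of the mean of $\eta_{k-j+1}(T),\dots,\eta_k(T)$ obeys the same bound with $\check I$, provided $j\le k$.*

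The function $I$ solves a Hamilton–Jacobi equation, which makes $\exp\{n\sum_{i>k}I(t,\eta_i)\}$ nearly a supermartingale. Exponential martingales were used for the top particle by Donati-Martin and Maïda (2012). Here the ordering of the particles gives the interaction across the gap a favorable sign.

### 4.2. The lower bound

We run (4) from both hypotheses with the same noise. We add drifts that push the particles indexed by $J$ up in one system and down in the other, so that they meet near $h_T(z)$ at a time $T<1$. By Girsanov's theorem, the drifts cost at most $njI$ and $nj\check I$.

The other particles move too. A comparison principle bounds their total displacement by $\lambda j$, and each one moves by $o(1)$. Their squared distance is therefore $o(j)$, and the remaining noise $W(1)-W(T)$ hides the difference at negligible cost. This is a coupling by change of measure, in the spirit of Arnaudon et al. (2006).

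## 5. Explicit Examples

**Sublinear rank.** For $\alpha=0$ we have $Z_{\mu_0}=(1,\lambda)$ and
$$E_0=\frac{z^2-z^{-2}}4-\log z,\qquad E_1=\frac{(\lambda-z)^2}4-\frac12\Big(\frac\lambda z-1-\log\frac\lambda z\Big).$$
Equating them gives $A(0,\lambda)\sim(\lambda-1)^3/12$ as $\lambda\downarrow1$, and $A(0,\lambda)\sim\lambda^2/16$ as $\lambda\to\infty$. The latter is the exponent for known eigenvectors. At $\lambda=2$ the optimal threshold is about $2.16$, between the edge $2$ and the outlier $2.5$, and $A(0,2)\approx0.042$.

**Half rank.** For $\alpha=1/2$, symmetry gives $z_{\mu_\alpha}=\lambda/2$ and
$$A(\tfrac12,\lambda)=\frac14\Big(\frac{\lambda^2}4-1-\log\frac{\lambda^2}4\Big),\qquad\lambda>2 .$$

## 6. Discussion

Theorem 1 identifies the exponent and not the prefactor. For $\lambda\le\lambda_c(\alpha)$ it says only that the risk is $e^{-o(nj)}$. When $j$ is proportional to $n$, the moving eigenvalues deform the bulk, and our argument does not apply. The test in Theorem 4 comes from a minimax theorem and is not explicit. An efficient test for that setting, and the analogue of Theorem 1 for covariance models, are natural next questions.

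## Appendix A. Estimation of the Number of Spikes

With $\hat z$ as in Theorem 3(b), define $\hat k=\#\{i:\eta_i>h_{\hat\mu}(\hat z)\}$.

**Corollary 6** *Consider signals with spectrum in $\{0\}\cup[\lambda,\beta]$. If $\mu_S\to\mu$ and $Z_\mu\ne\emptyset$, then*
$$\mathbb P(\hat k\ne\operatorname{rank}S)\le e^{-n(A(\mu)-o(1))}.$$
*Over all such signals, of all ranks,*
$$-\frac1n\log\ \inf_{\tilde k}\sup_S\mathbb P(\tilde k\ne\operatorname{rank}S)\ \longrightarrow\ \inf_{0\le\alpha\le1}A(\alpha,\lambda).$$

**Proof** If the rank is $k$, an error requires $\eta_{k+1}$ to lie above the threshold or $\eta_k$ to lie at or below it. By (10) in Appendix E and Proposition 5 with $j=1$, each event has probability at most $e^{-n(A(\mu)-o(1))}$.

The minimax upper bound is trivial if the infimum is zero. Otherwise, take worst-case signals, pass to a subsequence on which $\mu_S$ converges, and use Lemma 7(iii). For the lower bound, any estimator yields a test of $k_0$ against $k_0+1$. Apply Theorem 2(b) with $S^0=\lambda P_{k_0}$ and $k_0/n\to\alpha$. ∎

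## Appendix B. Proofs of Lemmas

We use the following standard facts.

**(F1)** From any ordered initial point, (4) has a unique strong solution, with no collisions at positive times. Solutions driven by the same $B$ preserve the coordinatewise order (Anderson et al., 2010, Section 4.3).

**(F2)** If $\|S\|$ is bounded and $\mu_S\to\mu$, then $\mu_{X(t)}\to\mu_t:=\mu\boxplus\sigma_t$ in probability (Pastur, 1972). For $t>0$, the measure $\mu_t$ has a density. Call $w$ *$t$-regular* if $w\notin\operatorname{supp}\mu$ and $h_t'(w)>0$. Then $h_t$ is an increasing bijection from the $t$-regular points onto $\mathbb R\setminus\operatorname{supp}\mu_t$, and $m_t:=G_{\mu_t}$ satisfies $m_t(h_t(w))=G(w)$ (Biane, 1997; Capitaine et al., 2011, Section 2). The map $\mu\mapsto\mu\boxplus\sigma_1$ is injective and $\mathcal W_2$-continuous.

**(F3)** If a functional $\Psi$ of the path $W(\cdot)$ is 1-Lipschitz for the norm $\sup_{t\le1}\|\cdot\|_F$, then $\mathbb P(\Psi>\operatorname{median}\Psi+u)\le e^{-nu^2/4}$. This is Gaussian concentration. The vector of ordered eigenvalues is 1-Lipschitz in the Frobenius norm.

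Apply (F2) on a fine grid of times, and use Doob's inequality for $\|W(t)-W(s)\|_F$ between grid points. This gives $\sup_{t\le1}\mathcal W_2(\mu_{X(t)},\mu_t)\to0$ in probability. By (F3), for each $\varepsilon>0$ and all large $n$,
$$\mathbb P\Big(\sup_{t\le1}\mathcal W_2(\mu_{X(t)},\mu_t)>\varepsilon\Big)\le e^{-c_\varepsilon n^2}. \tag{5}$$

### B.1. Properties of the areas

Let $z\in Z_T$. For $t\le T$ we have $e_-(t)=\inf_{0<w\le z}h_t(w)$. This function is concave and upper semicontinuous, hence continuous on $[0,T]$, and $e_-(0)=0$. Likewise $e_+$ is continuous and $e_+(0)=\lambda$. By (F2), $m_t(x)$ is jointly continuous in the gap. Since the supports are bounded, $\partial_xm_t\le-c_*<0$ there, for a constant $c_*$.

**Lemma 7** *(i) In the gap, $I$ is $C^1$ and*
$$\partial_xI=p>0,\qquad \partial_tI+m_t\,p+p^2=0,\qquad I(t,x)\le\frac{\lambda(x-e_-(t))}{2t}. \tag{6}$$
*Moreover, $p$ increases in $x$, and $p(t,h_t(z))$ is nonincreasing in $t$.*

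*(ii) Let $z\in Z_T$, $x=h_T(z)$ and $\delta>0$. There are $t_*\in(0,T)$ and an affine function $\gamma$ such that $\gamma(T)=x$, $\gamma(t_*)\le e_-(t_*)+\delta$, and $e_-(t)<\gamma(t)\le h_t(z)$ on $[t_*,T]$. The function $c(t)=\dot\gamma-m_t(\gamma(t))$ is nonnegative on $[t_*,T]$, and $\frac14\int_{t_*}^Tc^2\le I(T,x)$.*

*(iii) If $\mu\in\mathcal M_\alpha$, then $Z_\mu\supset Z_{\mu_\alpha}$, $E_r(\mu,z)\ge E_r(\mu_\alpha,z)$ for $z\in Z_{\mu_\alpha}$, and $A(\mu)\ge A(\mu_\alpha)$. The set $\{\mu\in\mathcal M:Z_\mu\ne\emptyset\}$ is open, and $z_\mu$ is continuous on it. Finally, $Z_{\mu_\alpha}\ne\emptyset$ if and only if $\lambda>\lambda_c(\alpha)$.*

**Proof** (i) Let $\Phi(w)=(x-w)^2/(2t)+L(w)$, where $L'=G$. Then $2I=\Phi(y)-\Phi(z)$. Here $z$ is a nondegenerate critical point of $\Phi$, and $y$ is the unique maximizer of $\Phi$ on $[0,z]$. We may therefore differentiate with $y$ and $z$ held fixed. This gives
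$$\partial_xI=p,\qquad \partial_tI=\frac{(x-z)^2-(x-y)^2}{4t^2}.$$
Since $(x-z)/t=m_t(x)$ and $(x-y)/t=m_t(x)+2p$, the equation in (6) follows. The inequality holds because $h_t\ge e_-(t)$ on $(0,z]$.

As $x$ grows, $z$ increases and $y$ does not, so $p$ increases. For fixed $z$ and $w<z$, the condition $h_t(w)<h_t(z)$ reads $G(w)-G(z)<(z-w)/t$. Hence $y(t,h_t(z))$ is nondecreasing in $t$, which proves the last claim.

(ii) Let $y=y(T,x)$ and $\gamma(t)=y+t(x-y)/T$. Comparing endpoints shows that $\gamma(t)\le h_t(z)$ on $[0,T]$.

If $y>0$, then $\gamma(t)=h_t(y)$. Put $t_0=-1/G'(y)<T$. At time $t_0$ the point $y$ is the left endpoint of $Z_{t_0}$, and afterwards it lies on the decreasing branch of $h_t$.

If $y=0$, then $h_t(0+)\le\gamma(t)$ for all $t\le T$. Let $t_0$ be the last time at which $\gamma\le e_-$. It exists because $\gamma(0)=e_-(0)$.

In both cases $\gamma(t_0)=e_-(t_0)$, and for $t>t_0$ we have $\gamma(t)>e_-(t)$ and $y(t,\gamma(t))=y$. Thus $\dot\gamma=(\gamma-y)/t=m_t(\gamma)+2p$, so $c=2p$. By (6), $\frac d{dt}I(t,\gamma(t))=p^2=c^2/4$. Take $t_*$ slightly larger than $t_0$.

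(iii) On $(0,\lambda)$ we have $h_\mu'\ge h_{\mu_\alpha}'$. This gives the inequalities, since $A=\max_z\min(E_0,E_1)$.

The functions $h_\mu$ and $h'_\mu$ depend continuously on $\mu$, locally uniformly in $(0,\lambda)$. The integrands defining $E_0$ and $E_1$ are uniformly bounded above near $0$ and $\lambda$ respectively. Hence $E_0$ and $E_1$ are continuous in $\mu$, and so is their unique crossing point.

Finally, $\inf_{0<z<\lambda}\{(1-\alpha)z^{-2}+\alpha(\lambda-z)^{-2}\}=\lambda_c(\alpha)^2/\lambda^2$. ∎

### B.2. Typical locations of the eigenvalues

The next lemma is a time-uniform form of exact separation (compare Capitaine et al., 2011). We prove it by the method of characteristics, as in Huang and Landon (2019).

**Lemma 8** *Let $\|S\|$ be bounded, $\mu_S\to\mu$, and let $w$ be $T$-regular. For each $\delta>0$, with high probability, for all $t\le T$ and all $i$,*
$$s_i\le w\ \Rightarrow\ \eta_i(t)\le h_t(w)+\delta,\qquad s_i\ge w\ \Rightarrow\ \eta_i(t)\ge h_t(w)-\delta .$$

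**Proof** By symmetry it suffices to prove the first implication. For small $\varepsilon$, raise all eigenvalues of $S$ in $(w,w+2\varepsilon)$ to $w+2\varepsilon$. This raises every $\eta_i$ and leaves $\mu$ unchanged. Put $w'=w+\varepsilon$, which is still $T$-regular.

Let $g_q=n^{-1}\sum_i(v(t)-\eta_i(t))^{-q}$, where $v(0)=w'$ and $\dot v=g_1$. Itô's formula and symmetrization of the interaction give
$$dg_q=\Big(\frac q2\sum_{a=2}^qg_ag_{q+2-a}+\frac{q(q+1)}{2n}g_{q+2}\Big)dt+dM_q,\qquad d\langle M_q\rangle=\frac{2q^2}{n^2}g_{2q+2}\,dt .$$
Stop when $g_4$ reaches a constant $K$. Until then, $\max_i|v-\eta_i|^{-1}\le(Kn)^{1/4}$. So for $q\le4$, the martingales and the terms $g_{q+2}/n$ are uniformly $o_{\mathbb P}(1)$.

It follows that $g_1=G(w')+o_{\mathbb P}(1)$ and
$$g_2=\frac{|G'(w')|}{1-t|G'(w')|}+o_{\mathbb P}(1).$$
Since $g_3^2\le g_2g_4$, the remaining drift of $g_4$ is at most $6g_2g_4$. By Gronwall's inequality, $g_4\le C+o_{\mathbb P}(1)$ with $C$ independent of $K$. Take $K>C$. With high probability the process is not stopped before $T$, so no particle crosses $v(t)=h_t(w')+o_{\mathbb P}(1)$. Take $\varepsilon$ small. ∎

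Taking $|w|$ large shows that all the particles stay bounded with high probability.

**Lemma 9** *Suppose $Z_T\ne\emptyset$, and let $\delta>0$. The following hold with high probability.*

*(a) If $S$ is gapped, then for all $t\le T$ we have $\eta_i(t)\le e_-(t)+\delta$ for $i>k$, and $\eta_i(t)\ge e_+(t)-\delta$ for $i\le k$.*

*(b) Let $\eta^0,\eta^1$ solve (4) from the ordered spectra of $S^0,S^1$ in Theorem 2, and fix $t\in(0,T]$. Then*
$$\eta^0_{k_1}(t)\ge e_-(t)-\delta,\qquad \eta^1_{k_0+1}(t)\le e_+(t)+\delta,\qquad \max_{i\notin J}\big(\eta^1_i(t)-\eta^0_i(t)\big)\le4\delta .$$

**Proof** (a) For each $t$, choose $w\in Z_t$ with $h_t(w)<e_-(t)+\delta/2$. Both conditions persist at nearby times. Cover $[0,T]$ by finitely many such neighborhoods and apply Lemma 8. The other side follows by reflection.

(b) Suppose that the first claim fails with probability bounded below along a subsequence. By (a), at most $j=o(n)$ particles then lie in $(e_-(t)-\delta,e_-(t)]$. By (F2), this interval has no $\mu_t$-mass. Hence $e_-(t)-\delta/2=h_t(w)$ for a $t$-regular $w$. As $h_t$ is increasing on regular points, $w\le0=s^0_{k_1}$. This contradicts Lemma 8. The second claim follows by reflection.

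Suppose that the third claim fails in the same sense. The particles are bounded, so along a further subsequence there is a fixed $x$ such that, with probability bounded below,
$$\eta^0_i(t)<x<x+3\delta<\eta_i^1(t)\qquad\text{for some }i\notin J.$$
Both empirical measures converge to $\mu_t$, so $\mu_t((x,x+3\delta))=0$. Write $x+\delta=h_t(w)$ and $x+2\delta=h_t(w')$, with $w<w'$ regular. Lemma 8 forces $s_i^0<w<w'<s_i^1$. But $s_i^0=s_i^1$ for $i\notin J$. ∎

## Appendix C. Proof of Proposition 5

**Step 1: a smooth strict subsolution.** Choose $T'>T$ with $z\in Z_{T'}$, and put $\ell(t)=h_t(z)$. Let $\tilde I(t,a)=I(t,a)$ for $a\le\ell(t)$. For $a>\ell(t)$, let
$$\tilde I(t,a)=I(t,\ell(t))+p(t,\ell(t))\,(a-\ell(t)).$$
By Lemma 7(i), $\tilde I$ is continuous, and it is convex and nondecreasing in $a$. In the sense of distributions,
$$\partial_t\tilde I+m_t(a\wedge\ell(t))\,\partial_a\tilde I+(\partial_a\tilde I)^2\le0, \tag{7}$$
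where the middle term is read as zero for $a\le e_-(t)$. Indeed, (7) is an equality for $a<\ell(t)$. For $a>\ell(t)$, use $\dot\ell=m_t(\ell)$ and (6). The left side then equals $(a-\ell)\frac d{dt}p(t,\ell(t))$, which is nonpositive.

Fix $\delta>0$ with $\ell+2\delta\le e_+$ on $[0,T']$. Take $\zeta<(T'-T)/2$ so small that $e_\pm$ and $\ell$ vary by at most $\delta/4$ over time intervals of length $2\zeta$. Let $U,V$ be independent, with smooth densities supported in $[\zeta,2\zeta]$ and $[\delta,2\delta]$. For $t\le T$, define
$$f(t,a)=\mathbb E\,\tilde I(t+U,a-V).$$
This function is smooth and nonnegative, and it is convex and nondecreasing in $a$. Its $a$-derivatives $f'$ and $f''$ are bounded. It vanishes for $a\le e_-(t)+3\delta/4$.

For larger $a$, put $\tilde a=a\wedge(\ell(t)+\delta)$. Wherever $\partial_a\tilde I(t+U,a-V)>0$, the point $a'=(a-V)\wedge\ell(t+U)$ satisfies $a'\le\tilde a-3\delta/4$, and both points lie in the gap at time $t+U$. The point $\tilde a$ is at distance at least $\delta/2$ from the ends of that gap. After decreasing $\zeta$, uniform continuity of $m$ therefore gives
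$$m_{t+U}(a')\ge m_{t+U}(\tilde a)+3c_*\delta/4\ge m_t(\tilde a)+\kappa,\qquad \kappa:=c_*\delta/2.$$
Averaging (7) and using Jensen's inequality, we obtain
$$\partial_tf+\big(m_t(\tilde a)+\kappa\big)f'+(f')^2\le0. \tag{8}$$

**Step 2: few particles enter the gap.** Fix a large constant $L$, and put
$$Q(t)=\sum_{i>k}\big(\eta_i-e_--\delta/8\big)_+^2+\sum_{i\le k}\big(e_+-\delta/8-\eta_i\big)_+^2 .$$
The functional $\sup_{t\le T}Q(t)^{1/2}$ is 1-Lipschitz. By Lemma 9(a), its median is zero for large $n$. Let $\tau$ be the first time at which $Q>4Lj$ or $\mathcal W_2(\mu_{X(t)},\mu_t)>\varepsilon$. By (F3), (5) and $j=o(n)$, for large $n$,
$$\mathbb P(\tau<T)\le2e^{-Lnj}.$$

Call $i$ a *stray* if either $i>k$ and $\eta_i>e_-+\delta/4$, or $i\le k$ and $\eta_i<e_+-\delta/4$. Before $\tau$ there are at most $N=256Lj/\delta^2$ strays.

**Step 3: the drift.** Let $t<\tau$, and let $i>k$ satisfy $f'(t,\eta_i)>0$. Then $i$ is a stray. We split $D_i$ into three parts.

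* Suppose $l$ is not a stray. If $l>k$, then $\eta_l<\tilde\eta_i\le\eta_i$. If $l\le k$, then $\eta_l>\eta_i\ge\tilde\eta_i$. In both cases $(\eta_i-\eta_l)^{-1}\le(\tilde\eta_i-\eta_l)^{-1}$ and $|\tilde\eta_i-\eta_l|\ge\delta/2$. For $\varepsilon$ small and $n$ large, these terms contribute at most $m_t(\tilde\eta_i)+\kappa$.
* Strays $l\le k$ contribute negatively.
* Strays $l>k$ are treated in pairs. Their total contribution to $\sum_{i>k}f'(t,\eta_i)D_i$ is
$$\frac1n\sum_{\substack{k<i<l\\ \text{strays}}}\frac{f'(t,\eta_i)-f'(t,\eta_l)}{\eta_i-\eta_l}\le\frac{\|f''\|_\infty N^2}n .$$

Let $F(t)=n\sum_{i>k}f(t,\eta_i(t))$, so that $F(0)=0$. By Itô's formula and (8), before $\tau$ the drift of $e^F$ is
$$e^F\sum_{i>k}\Big[n\big(\partial_tf+f'D_i+(f')^2\big)+f''\Big]\le e^F\|f''\|_\infty(N^2+N)\le Cj^2e^F .$$
Hence $\mathbb E[e^{F(T)};\tau\ge T]\le e^{Cj^2}$.

On the event in the proposition, convexity and monotonicity give $F(T)\ge njf(T,x)$. Its probability is therefore at most
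$$e^{Cj^2-njf(T,x)}+2e^{-Lnj}.$$
We have $j^2=o(nj)$, and $f(T,x)\to I(T,x)$ as $\delta,\zeta\to0$. Since $L$ is arbitrary, the proposition follows. ∎

## Appendix D. Proof of Theorem 2

Fix $T<1$ and $z\in Z_T$, and put $x=h_T(z)$. We prove that for every $\varepsilon>0$ and all large $n$, every test satisfies
$$\bar e_0\ge e^{-nj(I(T,x)+\varepsilon)}\qquad\text{or}\qquad\bar e_1\ge e^{-nj(\check I(T,x)+\varepsilon)}. \tag{9}$$

This implies the theorem. Letting $T\uparrow1$ gives (a), and taking $z=z_\mu$ gives (b) when $Z_\mu\neq\emptyset$. If $Z_\mu$ is empty, put $T_c=1/\inf_{(0,\lambda)}|G'|\le1$. For $T<T_c$, the gap has length $\int_{Z_T}h_T'\le\lambda(1-T/T_c)$. By (6), both $I$ and $\check I$ tend to zero as $T\uparrow T_c$, which gives (b).

**Step 1: the coupling.** Let $\eta^0,\eta^1$ solve (4) from the spectra of $S^0,S^1$, with the same $B$. By (F1) and the identity $\sum_iD_i=0$,
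$$0\le\eta^1_i-\eta^0_i\le\lambda,\qquad\sum_i(\eta_i^1-\eta_i^0)=\lambda j .$$

Fix a small $\delta>0$, and take $t_*,\gamma,c$ from Lemma 7(ii). Set $c=0$ before $t_*$. Let $2\delta_0$ be the minimal distance from $h_t(z)$ to $e_\pm(t)$ over $t\le T$, and put $\chi(u)=\min(1,u_+/\delta_0)$. Define $\xi^0$ by $\xi^0(0)=\eta^0(0)$ and
$$d\xi^0_i=\sqrt{2/n}\,dB_i+D_i(\xi^0)\,dt+u_i\,dt,\qquad u_i=\mathbb 1_{i\in J}\,c(t)\,\chi(\eta^1_i-\xi^0_i).$$
Up to time $t_*$ we have $\xi^0=\eta^0$. Afterwards the coefficients are locally Lipschitz until a collision. Since $u$ is bounded and adapted, Girsanov's theorem and (F1) exclude collisions.

We claim that $\eta^0\le\xi^0\le\eta^1$. For ordered vectors $a,b$ with $\Delta=a-b$,
$$D_i(a)-D_i(b)=\frac1n\sum_{l\ne i}\frac{\Delta_l-\Delta_i}{(a_i-a_l)(b_i-b_l)},$$
and the denominators are positive. So $\xi^0-\eta^0$ solves a linear system with nonnegative off-diagonal coefficients and a nonnegative source. The difference $\eta^1-\xi^0$ solves such a system without a source, because $u_i$ is a bounded multiple of $\eta_i^1-\xi_i^0$. Both differences are nonnegative at time $t_*$, so they remain so.

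Define $\xi^1$ by the reflected construction. It starts from $\eta^1(0)$, has a downward drift on $J$, and satisfies $\eta^0\le\xi^1\le\eta^1$.

**Step 2: the cost.** Let $M=\sqrt{n/2}\int_0^T u\cdot dB$. By Lemma 7(ii), $\langle M\rangle/2\le njI(T,x)$. Under the measure $e^{-M-\langle M\rangle/2}\,d\mathbb P$, the process $\xi^0$ has the law of $\eta^0$. By Chebyshev's inequality, $M=o_{\mathbb P}(nj)$. Hence, for each $\varepsilon'>0$ and uniformly over Borel sets $\mathcal A$,
$$\mathbb P(\xi^0(T)\in\mathcal A)\le e^{nj(I(T,x)+\varepsilon')}\,\mathbb P(\eta^0(T)\in\mathcal A)+o(1). \tag{$*$}$$
The same holds for $\xi^1$ and $\eta^1$, with $\check I$.

**Step 3: the particles in $J$ reach $x$.** Write $\xi=\xi^0$, and let $Y(t)=\sum_{i\in J}(\gamma(t)-\xi_i(t))_+^2$. By Lemma 9(b), $Y(t_*)\le4\delta^2j$ with high probability.

On $[t_*,T]$, the path $\gamma$ stays a positive distance from $e_\pm$. By Lemma 9(a) and (5), the following holds with high probability, uniformly over this interval. If $i\in J$ and $\xi_i<\gamma$, then $\chi(\eta_i^1-\xi_i)=1$ and
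$$\frac1n\sum_{l\notin J}\frac1{\xi_i-\xi_l}\ \ge\ \frac1n\sum_{l\notin J}\frac1{\gamma-\eta^0_l}\ =\ m_t(\gamma)+o(1).$$
The inequality holds term by term. For $l>k_1$ we have $0<\xi_i-\xi_l<\gamma-\eta_l^0$. For $l\le k_0$ we have $\xi_l-\xi_i>\eta_l^0-\gamma>0$.

Now apply Itô's formula to $Y$, using $\dot\gamma=m_t(\gamma)+c$. The terms just considered contribute at most $o(1)\sum_{i\in J}(\gamma-\xi_i)_+=o(j)$ to the drift. The interactions within $J$ contribute
$$-\frac2n\sum_{i<l,\ i,l\in J}\frac{(\gamma-\xi_i)_+-(\gamma-\xi_l)_+}{\xi_i-\xi_l}\le\frac{j^2}n=o(j).$$
The second-order term is at most $2j/n$, and the martingale has quadratic variation $O_{\mathbb P}(j/n)$. Thus $Y(T)\le5\delta^2j$ with high probability.

To rule out an overshoot, note that $x+\delta$ lies in the gap and $I(T,x+\delta)>I(T,x)$. Proposition 5 and $(*)$ then show that $\sum_{i\in J}(\xi_i(T)-x)\le\delta j$ with high probability. By Cauchy–Schwarz,
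$$\sum_{i\in J}|\xi^0_i(T)-x|\le\delta j+2\sqrt{jY(T)}\le6\delta j .$$
By reflection, the same bound holds for $\xi^1$.

**Step 4: the two systems are close.** Both $\xi^0$ and $\xi^1$ lie between $\eta^0$ and $\eta^1$. By Step 3 and Lemma 9(b), with high probability,
$$\|\xi^1(T)-\xi^0(T)\|_2^2\le\lambda\cdot12\delta j+\lambda j\max_{i\notin J}\big(\eta^1_i(T)-\eta^0_i(T)\big)\le13\lambda\delta j .$$

**Step 5: the remaining noise.** Given a test $\mathcal T$, put
$$g(a)=\mathbb E\,\mathcal T\big(U(\operatorname{diag}(a)+\sqrt{1-T}\,W)U^\top\big),$$
with $U$ Haar distributed. By orthogonal invariance and the Markov property,
$$\bar e_0=\mathbb E\,g(\eta^0(T)),\qquad \bar e_1=\mathbb E\,[1-g(\eta^1(T))].$$
The Gaussian laws of $\operatorname{diag}(a)+\sqrt{1-T}\,W$ and $\operatorname{diag}(b)+\sqrt{1-T}\,W$ have Kullback–Leibler divergence $n\|a-b\|_2^2/(4(1-T))$. The Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6) therefore gives
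$$g(a)+1-g(b)\ge\tfrac12\exp\Big\{-\frac{n\|a-b\|_2^2}{4(1-T)}\Big\}.$$

Let $q=\frac14\exp\{-13\lambda\delta nj/(4(1-T))\}$. By Step 4, one of the events $\{g(\xi^0(T))\ge q\}$ and $\{1-g(\xi^1(T))\ge q\}$ has probability at least $1/3$. In the first case, $(*)$ gives
$$\bar e_0\ge q\,\mathbb P\big(g(\eta^0(T))\ge q\big)\ge\tfrac q4\,e^{-nj(I(T,x)+\varepsilon')}.$$
The second case is symmetric. None of the estimates depends on the test. Choosing $\delta$ and $\varepsilon'$ small proves (9). ∎

## Appendix E. Proofs of Theorems 3 and 1

**Proof of Theorem 3.** Take a sequence of signals satisfying $H_r$. Passing to subsequences, we may assume that $\mu_S\to\mu$. Call an event *negligible* if its probability is eventually below $e^{-Lnj}$ for every $L$.

By (F3) and the choice of $\varepsilon_n$, we have $\mathbb P(d_r>\varepsilon_n)\le e^{-n^2\varepsilon_n^2/16}$. So it is negligible that the true hypothesis is screened out.

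Any limit of spectra under $H_0$ has mass at least $1-\alpha$ at $0$. Any limit under $H_1$ has mass at least $\alpha$ on $[\lambda,\beta]$. Thus a measure $\mu\notin\mathcal M_\alpha$ is not a limit point for the false hypothesis. In that case (F2), (5) and compactness show that $d_{1-r}$ is bounded away from zero outside a negligible event, and the test decides correctly.

It remains to analyze the third step of the test when $\mu\in\mathcal M_\alpha$. On the compact set $\mathcal M$, the map $\mu\mapsto\mu\boxplus\sigma_1$ has a continuous inverse. By (5) and Lemma 7(iii), for every $\delta>0$,
$$\big\{|h_{\hat\mu}(\hat z)-h_\mu(z)|>\delta\big\}\ \text{ is negligible}, \tag{10}$$
where $z$ is the fixed point in case (a), and $z=z_\mu$ in case (b).

Under $H_0$, replace $s_i$ by $\max(s_i,\lambda)$ for $i\le k_0$. This increases $\bar\eta_J$. The new signal is gapped with $k=k_0$, and it has the same limit $\mu$ because $\mu\in\mathcal M_\alpha$. Proposition 5 and (10) bound the error by $\exp\{-nj(I(1,h_\mu(z)-\delta)-o(1))\}$. Letting $\delta\to0$ gives the exponent $E_0(\mu,z)$.

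Under $H_1$, replace $s_i$ by $0$ for $i>k_1$. This decreases $\bar\eta_J$ and again preserves $\mu$. The reflected form of Proposition 5 gives the exponent $E_1(\mu,z)$.

This proves (b), and (a) follows from Lemma 7(iii). When $\alpha=0$, every null sequence has $\mu=\delta_0$, and every alternative dominates some $\lambda P_{k_1}$. The same monotonicity argument then applies directly to the threshold $z+1/z$. ∎

**Proof of Theorem 1.** Theorem 2(b) with $S^0=\lambda P_{k_0}$ gives $R_n\ge e^{-nj(A(\alpha,\lambda)+o(1))}$. If $\lambda\le\lambda_c(\alpha)$, then $A(\alpha,\lambda)=0$ and $R_n\le1$ completes the proof. Otherwise $A(\alpha,\lambda)>0$, and we apply Theorem 3(a) with $z=z_{\mu_\alpha}$. ∎

**Proof of the remark in Section 3.1.** We have $\operatorname{Tr}X\sim N(\operatorname{Tr}S,2)$. Comparing $\lambda P_{k_0}$ with $\lambda P_{k_1}$ gives the bound for the trace.

Let $b_\lambda$ and $b_\beta$ be the values of $e_+(1)$ for $(1-\alpha)\delta_0+\alpha\delta_\lambda$ and $(1-\alpha)\delta_0+\alpha\delta_\beta$, with gaps $(0,\lambda)$ and $(0,\beta)$ respectively. The formula for $h_1$ shows that $b_\lambda<b_\beta$. By Lemma 9, $\eta_{k_0+1}\le b_\lambda+o_{\mathbb P}(1)$ under $\lambda P_{k_1}$, and $\eta_{k_0+1}\ge b_\beta-o_{\mathbb P}(1)$ under $\beta P_{k_0+1}$.

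A threshold above $(b_\lambda+b_\beta)/2$ thus has type II error tending to one. Any other threshold is exceeded with probability at least $1/2$ under $\beta P_{k_0+1}$. The likelihood ratio of this law against $\beta P_{k_0}$, with nested projections, has second moment $e^{n\beta^2/2}$. By Cauchy–Schwarz, the type I error is at least $e^{-n\beta^2/2}/4$. ∎

## Appendix F. Proof of Theorem 4

We use Lindeberg replacement, as Krzakala et al. (2016) do for mutual information. Here it is applied to the Bayes risk, with a multiplicative error.

**Step 1: comparison with Gaussian noise.** After scaling, the observations are $\theta_e+w_e$, where $e=(a,b)$ and $a\le b$. On $\mathcal D_n$ we have $|\theta_e|\le\delta_e$, with $\max_e\delta_e\to0$ and $\sum_e\delta_e^3=o(n)$.

Take any two priors on $\mathcal D_n$, with mixture densities $p_0,p_1$. Put $\Gamma=\int H(p_0,p_1)$, where $H(a,b)=ab/(a+b)$. The Bayes risk $\int\min(p_0,p_1)$ lies between $\Gamma$ and $2\Gamma$. We replace the noise by $N(0,1/\mathcal I)$, one coordinate at a time. This Gaussian density also satisfies (3), with the same $\mathcal I$.

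Fix a coordinate $e$, with value $y$. Let $\bar p_r$ be the marginal density of the other coordinates, and let $\langle\cdot\rangle_r$ be the posterior mean given them. Then
$$p_r=\bar p_r\,\rho(y)\,(1+u_r(y)),\qquad u_r=\langle\theta_e\rangle_r\,\psi+\langle r_{\theta_e}\rangle_r .$$
For $y\sim\rho$, condition (3) gives
$$\mathbb Eu_r=0,\qquad \mathbb E|u_r|^3=O(\delta_e^3),\qquad \mathbb E(u_0-u_1)^2=\mathcal I\,(\langle\theta_e\rangle_0-\langle\theta_e\rangle_1)^2+O(\delta_e^3).$$
With $q=\bar p_0/(\bar p_0+\bar p_1)$, we have the identity
$$\frac{H(\bar p_0(1+u_0),\bar p_1(1+u_1))}{H(\bar p_0,\bar p_1)}=1+(1-q)u_0+qu_1-\frac{q(1-q)(u_0-u_1)^2}{1+qu_0+(1-q)u_1}.$$
Replacing the last denominator by $1$ changes the right side by $O(|u_0|^3+|u_1|^3)$, uniformly in $q$. This is clear if $|u_0|,|u_1|\le1/2$. Otherwise it holds because the left side lies in $[0,1+\max(u_0,u_1)]$.

The integral of $H(p_0,p_1)$ over $y$ is therefore
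$$H(\bar p_0,\bar p_1)\Big[1-q(1-q)\,\mathcal I\,(\langle\theta_e\rangle_0-\langle\theta_e\rangle_1)^2+O(\delta_e^3)\Big],$$
for either noise law in coordinate $e$. So each replacement multiplies $\Gamma$ by $1+O(\delta_e^3)$. The total factor is $e^{o(n)}$, uniformly in the priors.

For dominated hypotheses, the minimax risk is the supremum of the Bayes risks (Le Cam, 1986, Chapter 16). Hence $R_n^\rho$ is $e^{o(n)}$ times the minimax risk on $\mathcal D_n$ with noise $\mathrm{GOE}/\sqrt{\mathcal I}$. Rescaling and Theorem 1 give
$$R_n^\rho\le e^{-nj(A(0,\lambda\sqrt{\mathcal I})-o(1))}.$$

**Step 2: restriction to $\mathcal D_n$ does not change the exponent.** In the Gaussian model, let $\pi_r$ be the Haar prior on conjugates of $\lambda P_{k_r}$, with mixture density $p_r$. With high probability, a Haar projection of rank $k\le k_1$ has off-diagonal entries $O(\sqrt{k_1}\log n/n)$ and diagonal entries $O((k_1+\log n)/n)$. Since $k_1\le n^{1/3-\varepsilon}$, we have $\pi_r(\mathcal D_n)\to1$.

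Let $q_r(X)$ be the posterior probability of $\mathcal D_n$ under $\pi_r$. The priors conditioned on $\mathcal D_n$ have mixture densities at least $p_rq_r$. Their Bayes risk is therefore at least
$$\int\min(p_0,p_1)\,(q_0+q_1-1).$$
The function $\min(p_0,p_1)$ is invariant under conjugation, and the average of $q_r$ over each conjugation orbit is $\pi_r(\mathcal D_n)$. So this integral equals $(1-o(1))\int\min(p_0,p_1)$. By Theorem 2(b), it is at least $e^{-nj(A(0,\lambda\sqrt{\mathcal I})+o(1))}$. Together with Step 1, this completes the proof. ∎
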